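\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Aone}{$(\mathcal{A}1)$}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Importance sampling for jump processes:\\ a short proof of the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
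\maketitle

\begin{abstract}
Badouraly Kassim, Lelong and Loumrhari proved that their two stage importance
sampling estimator for Gaussian and Poisson vectors is asymptotically normal
with the optimal variance. We give a short, self-contained proof. The first
stage is handled by the inequality $\e^u\ge 1+u$ and the ordinary law of large
numbers at a single value of the parameter. The second stage is handled by
dominated convergence. The proof needs no continuity of the payoff, no fourth
moment and no relation between the two sample sizes.
\end{abstract}

\section{Introduction}

Exotic options in jump diffusion models are usually priced by simulation, at a
cost proportional to the variance of the simulated quantity. \citet{BKLL} lower
this variance by changing both the Brownian drift and the jump intensities, the
new values being fitted on a preliminary sample. Their main result, Theorem~3.4
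in the arXiv version, says that the resulting estimator has the same Gaussian
limit as if the best values had been known in advance. The purpose of this note
is to simplify its proof.

Let $Z=(G,N^\mu)$, where $G$ is standard normal in $\R^d$ and $N^\mu$ is
independent of $G$, with independent Poisson components of means
$\mu_1,\dots,\mu_p>0$. Given a measurable $f:\R^d\times\N^p\to\R$ such that
$f(Z)$ is integrable, the quantity of interest is
\[
  \ce=\E[f(Z)].
\]
The parameter space is $\cx=\R^d\times(0,\infty)^p$. For
$x=(\theta,\lambda)\in\cx$ and $z=(g,k)\in\R^d\times\N^p$, put
$Z_x=(G+\theta,N^\lambda)$ and
\begin{equation}\label{eq:w}
  w_x(z)=\exp\Big(\frac{|\theta|^2}{2}-\theta\cdot g
  +\sum_{i=1}^p\Big[\lambda_i-\mu_i-k_i\log\frac{\lambda_i}{\mu_i}\Big]\Big).
\end{equation}

\begin{lemma}\label{lem:change}
For every $x\in\cx$ and every measurable $h$ such that $h\ge0$ or $h(Z_x)$ is
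integrable,
\[
  \E[h(Z_x)]=\E[h(Z)/w_x(Z)].
\]
\end{lemma}

\begin{proof}
The density of $Z_x$ divided by that of $Z$ equals
$\e^{\theta\cdot g-|\theta|^2/2}\prod_i\e^{\mu_i-\lambda_i}(\lambda_i/\mu_i)^{k_i}$,
which is $1/w_x(z)$.
\end{proof}

Hence $f(Z_x)w_x(Z_x)$ has mean $\ce$ and variance $v(x)-\ce^2$, where
\[
  v(x)=\E[f(Z)^2w_x(Z)].
\]
The method first minimizes an empirical version of $v$, and then averages
$fw_x$ over a fresh sample drawn with the parameter just found. There are two
things to prove: that the empirical minimizer converges, and that using it in
place of its limit does not alter the central limit theorem.

For the first point, \citet{BKLL} follow \citet{JL}. They bound the Hessian of
$v$ from below, invoke a uniform law of large numbers and localize the
minimizer by convexity. For the second, they prove a central limit theorem for
the minimizer itself, couple the Poisson laws of all intensities and compare
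two estimators path by path. \citet{KL} use the same plan for discretized
diffusions. The closest later result is that of \citet{DP}, who treat a
multistage scheme with a compact parameter set. They need no regularity of the
integrand, and rely on a uniform law of large numbers and the central limit
theorem for martingale arrays; see also \citet{Bad} for exponential families.
For convex criteria, uniform convergence can instead be deduced from pointwise
convergence, as in \citet{HP} and \citet{Bru}. Thus the shortest route we know
in the literature combines a uniform convergence theorem, a localization
argument and a limit theorem for arrays.

The proof below uses none of these three tools. In Section~\ref{sec:param}, a
global lower bound on $w_x$ controls the error on the minimizer by two sample
means, both taken at the true optimum. Estimating such an error through the
growth of the criterion and the error on its gradient is a classical idea of
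stochastic programming, see \citet{Sha}; here the growth is explicit and holds
sample by sample. In Section~\ref{sec:mc}, we run the textbook characteristic
function proof of the central limit theorem under the law of $Z$, where the
parameter does not enter $f$. This return to the original law was used for the
function $v$ by \citet{Aro}, \citet{JL} and \citet{BKLL}.
Section~\ref{sec:app} treats a barrier option which the original theorem does
not cover.

\paragraph{Notations.}
\begin{itemize}
  \item $|\cdot|$ is the Euclidean norm, and $\nabla$ is always the gradient
    with respect to the parameter.
  \item For $k\in\N^p$, we write $k\ge1$ when $k_i\ge1$ for every $i$.
\end{itemize}

\section{Finding the best importance sampling parameter}
\label{sec:param}

\subsection{Properties of the second moment}

Our only hypothesis is the first assumption of \citet{BKLL}:
\begin{itemize}
  \item[\Aone] $\P(f(Z)\ne0,\ N^\mu\ge1)>0$, and
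    $\E[|f(Z)|^{2+\gamma}]<\infty$ for some $\gamma>0$.
\end{itemize}
The next lemma justifies all the dominations in this note.

\begin{lemma}\label{lem:dom}
Assume \Aone{} and let $K\subset\cx$ be compact. There is a function
$W(z)=c\,\e^{c|z|}$ such that
\[
  w_x+1/w_x+|\nabla w_x|\le W\qquad\text{for all }x\in K.
\]
Moreover, $\E[(1+|f(Z)|)^r\,W(Z)^q]<\infty$ whenever $0<r<2+\gamma$ and $q>0$.
\end{lemma}

\begin{proof}
Both $\log w_x(z)$ and its gradient are affine in $z$, with coefficients
bounded on $K$. This gives $W$. Since $|Z|$ has exponential moments of all
orders, the last claim follows from H\"older's inequality.
\end{proof}

The study of the minimizers rests on the following inequality.

\begin{lemma}\label{lem:key}
Let $x,y\in\cx$, $\delta=|x-y|$ and $L=1+|y|$. For every
$z=(g,k)\in\R^d\times\N^p$,
\begin{equation}\label{eq:key}
  w_x(z)\ge w_y(z)+\nabla w_y(z)\cdot(x-y)
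  +\ind{k\ge1}\,w_y(z)\,\frac{\delta^2}{2L(L+\delta)}.
\end{equation}
\end{lemma}

\begin{proof}
Write $x=(\theta,\lambda)$ and $y=(\theta',\lambda')$. By \eqref{eq:w},
\[
  u:=\log\frac{w_x(z)}{w_y(z)}
  =\nabla\log w_y(z)\cdot(x-y)+\frac{|\theta-\theta'|^2}{2}
  +\sum_{i=1}^p k_i\int_{\lambda_i'}^{\lambda_i}\frac{s-\lambda_i'}{\lambda_i'\,s}\,ds .
\]
In the $i$-th integral we have $\lambda_i's\le L(L+\delta)$, so this integral
is at least $(\lambda_i-\lambda_i')^2/(2L(L+\delta))$. As $L(L+\delta)\ge1$,
the last two terms of $u$ add up to at least
$\ind{k\ge1}\,\delta^2/(2L(L+\delta))$. Now use
$w_x(z)=w_y(z)\,\e^u\ge w_y(z)(1+u)$.
\end{proof}

From now on, we fix a nonempty convex set $C\subset\cx$ which is closed in
$\cx$, for instance $C=\cx$.

\begin{prop}\label{prop:min}
Under \Aone, the function $v$ is $C^1$ with
$\nabla v(x)=\E[f(Z)^2\nabla w_x(Z)]$. It has a unique minimizer $x_\star$ on
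$C$, and
\begin{equation}\label{eq:foc}
  \nabla v(x_\star)\cdot(x-x_\star)\ge0\qquad\text{for all }x\in C.
\end{equation}
\end{prop}

\begin{proof}
Lemma~\ref{lem:dom} allows differentiation under the expectation. If $k\ge1$,
then $\log w_x(z)$ is a sum of continuous functions of the individual
coordinates of $x$, each tending to $+\infty$ at both ends of its interval. So
$w_x(z)\to\infty$ as $x$ leaves the compact subsets of $\cx$, and
$v(x)\to\infty$ as well by Fatou's lemma and \Aone. Hence $v$ has a minimizer
$x_\star$ on $C$, and \eqref{eq:foc} holds because $C$ is convex. Finally,
multiply \eqref{eq:key} with $y=x_\star$ by $f^2$ and take expectations. Since
\[
  a:=\E[f(Z)^2w_{x_\star}(Z)\ind{N^\mu\ge1}]>0,
\]
we get $v(x)>v(x_\star)$ for every other $x\in C$.
\end{proof}

\paragraph{Restricting the parameter.}
The set $C$ accounts for the dimension reduction of \citet{BKLL}. They minimize
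over
\[
  C_0=\{(A\vartheta,B\ell):\ \vartheta\in\R^{d'},\ \ell\in(0,\infty)^{p'}\},
\]
where $A$ and $B$ have full column rank, and $B$ has nonnegative entries and no
zero row. Their central limit theorem is stated in terms of a minimizer of $v$
lying in $C_0$. We take for $C$ the closure of $C_0$ in $\cx$. By continuity, a
minimizer on $C_0$ is a minimizer on $C$, so theirs is our $x_\star$.

\subsection{Estimating the best parameter}

Let $Z^j=(G^j,N^j)$, $j\ge1$, be independent copies of $Z$, and set
\[
  v_m(x)=\frac1m\sum_{j=1}^m f(Z^j)^2w_x(Z^j).
\]
Suppose that $f(Z^j)\ne0$ and $N^j\ge1$ for some $j\le m$. By \Aone, this is
a.s.\ the case for $m$ large. Proposition~\ref{prop:min} and its proof then
apply with the empirical measure in place of the law of $Z$, so $v_m$ has a
unique minimizer $x_m$ on $C$. It is measurable, because it lies in a compact
$K\subset\cx$ exactly when $\inf_{C\cap K}v_m=\inf_Cv_m$. If there is no such
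$j$, we let $x_m$ be a fixed point of $C$.

\begin{prop}\label{prop:cons}
Under \Aone, $x_m\to x_\star$ a.s.
\end{prop}

\begin{proof}
By the ordinary strong law of large numbers, almost surely,
\[
  a_m:=\frac1m\sum_{j=1}^m f(Z^j)^2w_{x_\star}(Z^j)\ind{N^j\ge1}\to a>0,
  \qquad
  \varepsilon_m:=|\nabla v_m(x_\star)-\nabla v(x_\star)|\to0 .
\]
Let $\delta_m=|x_m-x_\star|$ and $L=1+|x_\star|$. Multiply \eqref{eq:key} by
$f^2$, average over the sample and use \eqref{eq:foc}. For $m$ large,
\[
  0\ \ge\ v_m(x_m)-v_m(x_\star)\ \ge\
  -\varepsilon_m\delta_m+\frac{a_m\,\delta_m^2}{2L(L+\delta_m)} .
\]
Therefore $\delta_m/(L+\delta_m)\le 2L\varepsilon_m/a_m\to0$, and so
$\delta_m\to0$.
\end{proof}

\begin{rem}\label{rem:open}
The set $C_0$ is open in its linear span, and this span contains its closure.
So if $x_\star\in C_0$, then a.s.\ for $m$ large $x_m$ lies in $C_0$ and is the
empirical minimizer of \citet{BKLL}. The next section only uses that $x_m$ is a
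function of the sample which converges a.s.\ to $x_\star$. The convention
adopted when no minimizer exists is therefore immaterial.
\end{rem}

\section{The adaptive Monte Carlo estimator}
\label{sec:mc}

Let $\cg=\sigma(Z^j,\ j\ge1)$. In our notation, the procedure of \citet{BKLL}
reads as follows.

\begin{algo}\label{algo}\hfill
\begin{description}
  \item[First stage.] Compute $x_m$ from $Z^1,\dots,Z^m$.
  \item[Second stage.] Draw $\bar Z^1,\dots,\bar Z^n$ which, given $\cg$, are
    i.i.d.\ with the law of $Z_x$ for $x=x_m$. Return
    \[
      M_{n,m}=\frac1n\sum_{j=1}^n f(\bar Z^j)\,w_{x_m}(\bar Z^j).
    \]
\end{description}
\end{algo}

Nothing is assumed about the joint law of the second stage samples for
different pairs $(n,m)$. In particular, they may be generated by inversion from
one family of uniform variables, which gives the estimator called $\tilde M_n$
by \citet{BKLL}.

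\subsection{Almost sure convergence and asymptotic normality}

Put $Y_x=fw_x-\ce$, so that $Y_x(Z_x)$ is centred with variance $v(x)-\ce^2$.
Fix a compact neighbourhood $K$ of $x_\star$ in $\cx$. By Lemma~\ref{lem:dom},
for $2\le r<2+\gamma$,
\begin{equation}\label{eq:dom}
  \sup_{x\in K}\frac{|Y_x|^r}{w_x}\le D_r:=(|f|W+|\ce|)^r\,W,
  \qquad \E[D_r(Z)]<\infty .
\end{equation}

We begin with the strong law, Theorem~3.3 of \citet{BKLL}, which is not needed
for the central limit theorem. The proof is Cantelli's moment argument. It uses
a standard consequence of the Marcinkiewicz--Zygmund inequality
\citep[Section~10.3]{CT}: for $r\ge2$ there is a constant $c_r$ such that
i.i.d.\ centred variables satisfy
\begin{equation}\label{eq:mz}
  \E[|\xi_1+\dots+\xi_n|^r]\le c_r\,n^{r/2}\,\E[|\xi_1|^r].
\end{equation}
Under the moment of order greater than $4$ assumed in the original paper, one
may take $r=4$ below. In that case \eqref{eq:mz} follows by expanding the
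power, with $c_4=3$.

\begin{thm}\label{thm:slln}
Assume \Aone{} and let $m(n)$ be any sequence of integers tending to infinity.
Then $M_{n,m(n)}\to\ce$ a.s.
\end{thm}

\begin{proof}
Fix $r\in(2,2+\gamma)$. By Lemma~\ref{lem:change} and \eqref{eq:dom}, we have
$\E[|Y_x(Z_x)|^r]\le\E[D_r(Z)]$ for $x\in K$. Applying \eqref{eq:mz}
conditionally on $\cg$ gives
\[
  \E\Big[\sum_{n\ge1}|M_{n,m(n)}-\ce|^r\,\ind{x_{m(n)}\in K}\Big]
  \le c_r\,\E[D_r(Z)]\sum_{n\ge1}n^{-r/2}<\infty .
\]
So the terms of the random series tend to $0$ a.s. By
Proposition~\ref{prop:cons}, the indicator is a.s.\ equal to $1$ for $n$ large.
\end{proof}

We now come to the main theorem.

\begin{thm}\label{thm:clt}
Assume \Aone{} and let $m(n)$ be any sequence of integers tending to infinity.
Then
\[
  \sqrt n\,(M_{n,m(n)}-\ce)\xrightarrow[n\to\infty]{\mathrm{law}}
  \mathcal N\big(0,\ v(x_\star)-\ce^2\big).
\]
\end{thm}

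\begin{proof}
Taylor's formula gives $\e^{\ii u}=1+\ii u-\frac{u^2}{2}\rho(u)$ for real $u$,
where $\rho(u)=2\int_0^1(1-\tau)\e^{\ii\tau u}\,d\tau$ is continuous,
$|\rho|\le1$ and $\rho(0)=1$. Since $Y_x(Z_x)$ is centred,
Lemma~\ref{lem:change} yields, for $x\in\cx$ and $s\in\R$,
\[
  \E\big[\e^{\ii sY_x(Z_x)}\big]=1-\frac{s^2}{2}\Psi(x,s),
  \qquad
  \Psi(x,s)=\E\Big[\frac{Y_x(Z)^2}{w_x(Z)}\,\rho\big(sY_x(Z)\big)\Big].
\]
The last integrand is continuous in $(x,s)$, as $f(Z)$ does not depend on these
variables. Its modulus is at most $D_2(Z)$ when $x\in K$. By dominated
convergence, $\Psi$ is continuous at $(x_\star,0)$, where its value is
$\sigma_\star^2:=v(x_\star)-\ce^2$.

Fix $t\in\R$, and recall that $(1+u_n/n)^n\to\e^u$ whenever $u_n\to u$ in
$\mathbb C$. By conditional independence and Proposition~\ref{prop:cons},
\[
  \E\Big[\e^{\ii t\sqrt n(M_{n,m(n)}-\ce)}\,\Big|\,\cg\Big]
  =\Big(1-\frac{t^2}{2n}\,\Psi\Big(x_{m(n)},\frac{t}{\sqrt n}\Big)\Big)^n
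  \longrightarrow\e^{-t^2\sigma_\star^2/2}\quad\text{a.s.}
\]
The left hand side has modulus at most $1$, so its expectation has the same
limit. L\'evy's continuity theorem completes the proof.
\end{proof}

\subsection{Comparison with the original statement}

Take for $C$ the closure of $C_0$ in $\cx$. In view of Remark~\ref{rem:open},
Theorem~\ref{thm:clt} contains Theorem~3.4 of \citet{BKLL}, for all admissible
matrices $A$ and $B$. Four of the hypotheses of that theorem have not been
used:
\begin{itemize}
  \item the moment of order greater than $4$ for $f(Z)$;
  \item the continuity of $g\mapsto f(g,k)$;
  \item the moment condition on the supremum of $|f|$ along the coupled samples;
  \item the monotonicity of $m(n)$ and the relation $m(n)\sim n^\beta$.
\end{itemize}
The arXiv version prints the limiting variance as $v(x_\star)$. This is a slip
for $v(x_\star)-\ce^2$, the variance identified in Section~2.1 of that paper.

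\section{Application to a barrier option}
\label{sec:app}

Consider the Merton model with drift $b$, volatility $\sigma>0$ and log-jumps
of law $\mathcal N(\alpha,\eta^2)$, observed at $J$ dates with spacing
$\Delta$. Take $d=2J$ and $p=J$, and let $N^\mu$ count the jumps in each
period. The prices at these dates have the law of $(S_j(Z))_{1\le j\le J}$,
where
\[
  S_j(g,k)=S_0\exp\sum_{l=1}^j
  \Big(b\Delta+\sigma\sqrt\Delta\,g_l+\alpha k_l+\eta\sqrt{k_l}\,g_{J+l}\Big).
\]
An up-and-out call with strike $\kappa>0$ and barrier $U>\kappa$ corresponds to
\[
  f=(S_J-\kappa)_+\,\ind{\max_{1\le j\le J}S_j<U}.
\]
This payoff is discontinuous in $g$, so the original central limit theorem does
not apply to it. However, $f$ is bounded, and for each $k$ the vector
$(S_j(G,k))_{1\le j\le J}$ has a positive density on $(0,\infty)^J$. Hence
\Aone{} holds, and Theorems~\ref{thm:slln} and~\ref{thm:clt} apply with any
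choice of $C$.

\section{Conclusion}

The optimality of the two stage estimator comes down to two facts about the
likelihood ratio: it satisfies the lower bound \eqref{eq:key}, and it is
continuous and locally dominated in the parameter. The first makes the fitted
parameter converge. The second carries this convergence over to the
characteristic function of the estimator. No rate for the fitted parameter is
needed, and we have not reproved its asymptotic normality. The argument depends
on drawing a fresh sample in the second stage, so it does not cover the
estimator of \citet{JL}, which uses the same sample twice.

\end{document}
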